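# A Short Energy Proof of Convergence for the Dual Subgradient Push-Sum Method Over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the dual subgradient push-sum method of Gu, Wu, Li and Guo for convex problems with coupling equality constraints over time-varying directed graphs. Dual convergence, asymptotic feasibility and primal optimality are deduced from one energy identity, whose dissipation term absorbs the disagreement among the agents. No estimate for products of stochastic matrices and no perturbed consensus lemma is used. The same argument gives the convergence rates, improves their worst-case network constant, and allows non-monotone stepsizes. Two examples show that three details of the original statements need correction.

## 1. Introduction

In economic dispatch, network utility maximization and related problems, agents with private costs share a resource. Dualizing the resource constraint leaves them to agree on a single price vector. Falsone et al. [3] analyzed such a scheme for doubly stochastic communication weights. On directed graphs these weights are usually unavailable, and the push-sum protocol [4] takes their place. It was brought into optimization by Tsianos et al. [5] and, for time-varying graphs, by Nedić and Olshevsky [2]. Gu et al. [1] combined it with dual decomposition and obtained the results studied here.

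The proof in [1] compares each local price with the network average and treats that average as an inexact centralized iteration. The comparison is imported from [2, Lemma 1]. Its proof requires geometric convergence of matrix products, an expansion of the iterates in all past subgradients, an estimate for the resulting quotients, and a lemma on convolutions. Lin and Liu [6] later reorganized the analysis of subgradient-push, observing that the normalized push-sum weights form an absolute probability sequence. Their Lyapunov function is again the squared distance from the average to a solution, and their proof also uses the geometric estimate.

Our tools come from the theory of averaging. Variance dissipation was used for doubly stochastic weights in [7], and weighted quadratic comparison functions were developed by Touri and Nedić [8]. Nedić and Liu [9, Lemmas 2 and 3] bounded the decrease of such a function by the Cauchy–Schwarz inequality along a path. This is the closest antecedent of our argument: relations (8) and (9) below are a forced, space-time version of it. Quadratic functions of this kind also serve to prove contraction of the disagreement in gradient tracking [10, 11]. An unweighted sum of squared distances appears in [3, Lemma 2], alongside a geometric consensus bound. Our final steps, a quasi-Fejér argument and primal recovery by averaging, are standard; see [2, 3, 12].

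This paper makes two contributions.

i) *A proof with no separate consensus analysis.* We track the weighted sum of squared distances from all local prices to a solution. Over one connectivity window, communication lowers this sum by a multiple of the square of the disagreement. The error caused by disagreement is only linear in it, so completing a square removes the error. The only preliminary fact about the network dynamics is a lower bound on the push-sum weights, which the earlier proofs also need and which we prove here.

ii) *Stronger conclusions from the same proof.* The stepsizes need not be monotone. For $m$ agents and windows of length $B$, the guaranteed network factor in the rates falls from at least $m^{2mB}$ to $O(m^2B^2m^{mB})$.

Section 2 sets up the problem, and Section 3 recalls the algorithm and states the results. Section 4 contains the proofs, Section 5 gives the examples, and Section 6 concludes.

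*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell_1$ norm. The indices $i,j$ run over $\{1,\dots,m\}$.

## 2. Optimization with coupling equality constraints

### 2.1. The problem and its dual

The agents wish to solve

$$
\min_{x\in X}\ F(x):=\sum_i f_i(x_i)\qquad\text{s.t.}\qquad\sum_i(A_ix_i-b_i)=0, \tag{1}
$$

where $X=X_1\times\dots\times X_m$, $X_i\subseteq\mathbb R^{n_i}$, $A_i\in\mathbb R^{p\times n_i}$ and $b_i\in\mathbb R^p$. Write $F^*$ for the optimal value and $X^*$ for the solution set. For $\lambda\in\mathbb R^p$, put

$$
L_i(x_i,\lambda)=f_i(x_i)+\lambda^\top(A_ix_i-b_i),\qquad \phi_i(\lambda)=\min_{x_i\in X_i}L_i(x_i,\lambda),
$$

and let $L=\sum_iL_i$ and $\phi=\sum_i\phi_i$. The dual problem is to maximize $\phi$, and $\Lambda^*$ denotes its solution set.

### 2.2. Assumptions

The hypotheses are those of [1].

**Assumption 1.** Every $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and every $X_i$ is a nonempty compact convex set.

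**Assumption 2.** Some point in the relative interior of $X$ is feasible for (1).

Choose $G_i$ with $\|A_ix_i-b_i\|\le G_i$ on $X_i$, and let $G=\sum_iG_i$. Then $L_i(x_i,\cdot)$ is $G_i$-Lipschitz for each $x_i\in X_i$, and hence so is $\phi_i$.

We quote one classical result, which [1] also takes as background. A convex program with affine constraints, finite optimal value, and a feasible point in the relative interior of its domain has a multiplier $\lambda^*$ with $\phi(\lambda^*)=F^*$ [13, Theorem 28.2]. With weak duality, this shows that $\Lambda^*=\{\lambda:\phi(\lambda)=F^*\}$ is nonempty and that

$$
\phi(\lambda)\le F^*\le L(x,\lambda^*)\qquad(\lambda\in\mathbb R^p,\ x\in X,\ \lambda^*\in\Lambda^*). \tag{2}
$$

At time $t\ge0$ the agents communicate along the arcs $\mathcal E[t]$ of a directed graph. Let $\mathcal N_j[t]=\{j\}\cup\{i:(j,i)\in\mathcal E[t]\}$. Set $D_{ij}[t]=1/|\mathcal N_j[t]|$ if $i\in\mathcal N_j[t]$, and $D_{ij}[t]=0$ otherwise. The columns of $D[t]$ sum to one, and its nonzero entries are at least $1/m$.

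**Assumption 3.** Each agent $j$ knows $|\mathcal N_j[t]|$. There is an integer $B\ge1$ such that, for every window $I_k=\{kB,\dots,(k+1)B-1\}$ with $k\ge0$, the arcs $\bigcup_{t\in I_k}\mathcal E[t]$ form a strongly connected graph.

## 3. Algorithm and main results

### 3.1. The dual subgradient push-sum algorithm

**Algorithm 1** ([1]). Start from any $\mu_i[0]\in\mathbb R^p$ and $\nu_i[0]=1$. For $t=0,1,\dots$, agent $i$ computes

$$
\begin{aligned}
\nu_i[t+1]&=\sum_jD_{ij}[t]\nu_j[t],\\
\lambda_i[t+1]&=\frac1{\nu_i[t+1]}\sum_jD_{ij}[t]\mu_j[t],\\
x_i[t+1]&\in\arg\min_{x_i\in X_i}L_i(x_i,\lambda_i[t+1]),\\
\mu_i[t+1]&=\nu_i[t+1]\lambda_i[t+1]+\beta[t+1]\,g_i[t+1],
\end{aligned}
$$

where $g_i[t]=A_ix_i[t]-b_i$ and $\beta[t]$ is the stepsize. Any minimizer may be chosen.

The primal output and its constraint violation are

$$
\widehat x[t]=\frac1{S[t]}\sum_{\tau=1}^t\beta[\tau]x[\tau],\qquad r[t]=\sum_i(A_i\widehat x_i[t]-b_i),\qquad\text{where } S[t]=\sum_{\tau=1}^t\beta[\tau].
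$$

Let $\bar\mu[t]=\frac1m\sum_i\mu_i[t]$. Communication preserves sums, so iteration $t$ changes $m\bar\mu$ by $\beta[t]\sum_ig_i[t]$. Hence

$$
S[t]\,r[t]=m(\bar\mu[t]-\bar\mu[0]). \tag{3}
$$

### 3.2. Main results

**Theorem 1.** *Let Assumptions 1–3 hold, and let the stepsizes be positive with $\sum_t\beta[t]=\infty$ and $\sum_t\beta^2[t]<\infty$. Then:*

*(i) (dual optimality) there is a point of $\Lambda^*$ to which $\lambda_i[t]$ converges for every $i$;*

*(ii) (feasibility) $\widehat x[t]\in X$ and $r[t]\to0$;*

*(iii) (primal optimality) $\operatorname{dist}(\widehat x[t],X^*)\to0$. In particular, $\widehat x[t]\to x^*$ if $X^*=\{x^*\}$.*

**Remark 1.** This is Theorem 1 of [1], without the hypothesis that $\beta[t]$ is non-increasing. Part (iii) is printed there as $\|\widehat x[t]-x^*\|\to0$. The proof in [1] concludes that every cluster point is optimal, which is equivalent to (iii) above. Convergence to a single point is false in general, even for non-increasing stepsizes (Example 1).

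To state the rates, define

$$
\xi=\inf_{i,t}\nu_i[t],\qquad \Gamma=\frac{16m^2B^2}{\xi},\qquad \sigma^2=\sum_i\|\mu_i[0]-\bar\mu[0]\|^2 .
$$

Lemma 1 below shows that $\xi\ge m^{-mB}$. For $c>0$, put

$$
H[t]=\min\{\sigma^2,\ c\sqrt m\,\Gamma G\sigma\}+c^2\Gamma G^2(1+\ln t).
$$

**Theorem 2** (Convergence rate). *Let Assumptions 1–3 hold and let $\beta[t]=c/\sqrt t$. For all $t\ge1$,*

$$
F(\widehat x[t])-F^*\le\frac{m\|\bar\mu[0]\|^2+H[t]}{2c\sqrt t}.
$$

**Theorem 3** (Constraint violations). *In the setting of Theorem 2, for all $t\ge1$ and $\lambda^*\in\Lambda^*$,*

$$
\|r[t]\|^2\le\frac{4m^2\|\bar\mu[0]-\lambda^*\|^2+2mH[t]}{c^2t}.
$$

**Remark 2.** i) Theorems 2 and 3 of [1] have $\|\bar\mu[0]\|_1$ where we have $\|\bar\mu[0]\|^2$ and $\|\bar\mu[0]-\lambda^*\|^2$. With $\|\bar\mu[0]\|_1$, both bounds are false (Example 2).

ii) Our remaining terms are no larger than those guaranteed in [1]. At time $t+1$, the network terms there are $16W/(c\sqrt{t+1})$ and $64mW/(c^2(t+1))$, where

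$$
W=\frac{cG\sum_j\|\mu_j[0]\|_1+c^2pG^2(1+\ln t)}{\xi(1-\eta)}
$$

and the guaranteed mixing rate is $\eta=(1-m^{-mB})^{1/(mB)}$. For $m\ge2$ we have $1/(1-\eta)\ge m^{mB}\ge m^mB^2$. Thus both $2\Gamma$ and $\sqrt m\,\Gamma$ are at most $32/(\xi(1-\eta))$. Since $\sigma\le\sum_j\|\mu_j[0]\|_1$ and $1+\ln(t+1)\le2(1+\ln t)$, we get $H[t+1]\le32W$, as required. For special graph sequences known to mix rapidly, a bound in terms of their own $\eta$ may be better than ours by a factor polynomial in $m$ and $B$.

## 4. Proof of main results

Assumptions 1–3 are in force throughout. We first check that no agent's weight becomes too small, a fact known from [2, Corollary 2].

**Lemma 1.** *For all $t$, $\sum_i\nu_i[t]=m$. Moreover, $\xi\ge m^{-mB}$.*

**Proof.** The sum is preserved because the columns of $D[t]$ sum to one. Also, $\nu_i[\tau+1]\ge\nu_j[\tau]/m$ whenever $i\in\mathcal N_j[\tau]$. Taking $i=j$ gives $\nu_i[t]\ge m^{-mB}$ for $t\le mB$.

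For $t>mB$, let $s=t-mB$ and $P_\tau=\{i:\nu_i[\tau]\ge m^{s-\tau}\}$. The set $P_s$ is nonempty, and $P_{\tau+1}$ contains $P_\tau$ together with its out-neighbors at time $\tau$. By Assumption 3, this set gains a member in every window until it contains all agents. There are at least $m-1$ whole windows in $\{s,\dots,t-1\}$, so every agent lies in $P_t$. ∎

Set $\beta[0]=0$ and $\lambda_i[0]=\mu_i[0]$, and let $x_i[0]$ minimize $L_i(\cdot,\lambda_i[0])$ over $X_i$. Then $\mu_i[t]=\nu_i[t]\lambda_i[t]+\beta[t]g_i[t]$ holds at $t=0$ as well. Define the energy

$$
V_t(\lambda)=\sum_i\nu_i[t]\,\|\lambda_i[t]-\lambda\|^2 .
$$

For the $k$th window, we use a reference price and the spread of all prices:

$$
y_k=\lambda_1[kB],\qquad R_k=\operatorname{diam}\{\lambda_i[t]:1\le i\le m,\ kB\le t\le(k+1)B\}.
$$

Finally, let $K=2m^2B/\xi$, so that $\Gamma=8KB$, and put

$$
a_k=\sum_{t\in I_k}\beta[t],\qquad \varepsilon_k=\Gamma G^2\sum_{t\in I_k}\beta^2[t]. \tag{4}
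$$

The next lemma is the core of the argument.

**Lemma 2.** *For any nonnegative stepsizes, any $\lambda\in\mathbb R^p$ and any $k\ge0$,*

$$
V_{(k+1)B}(\lambda)+\frac{R_k^2}{2K}+2\sum_{t\in I_k}\beta[t]\big(L(x[t],\lambda)-\phi(y_k)\big)\le V_{kB}(\lambda)+\varepsilon_k. \tag{5}
$$

*Consequently, whenever $S[T]>0$,*

$$
m\|\bar\mu[T]-\lambda\|^2+2S[T]\big(L(\widehat x[T],\lambda)-F^*\big)\le m\|\bar\mu[0]-\lambda\|^2+\sigma^2+\Gamma G^2\sum_{t=1}^T\beta^2[t]. \tag{6}
$$

**Proof.** *The energy identity.* The matrix $w_{ij}[t]=D_{ij}[t]\nu_j[t]$ has row sums $\nu_i[t+1]$ and column sums $\nu_j[t]$. The price update can therefore be written as

$$
\sum_jw_{ij}[t]\big(\lambda_i[t+1]-\lambda_j[t]\big)=\beta[t]\sum_jD_{ij}[t]g_j[t]. \tag{7}
$$

Take the inner product with $2(\lambda_i[t+1]-\lambda)$ and sum over $i$. Since $2(u-v)^\top(u-\lambda)=\|u-\lambda\|^2-\|v-\lambda\|^2+\|u-v\|^2$, we obtain

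$$
V_{t+1}(\lambda)-V_t(\lambda)+Q_t=2\beta[t]\sum_{i,j}D_{ij}[t]\,g_j[t]^\top(\lambda_i[t+1]-\lambda), \tag{8}
$$

where $Q_t=\sum_{i,j}w_{ij}[t]\,\|\lambda_i[t+1]-\lambda_j[t]\|^2$.

*The dissipation is quadratic in $R_k$.* Form an undirected graph on the pairs $(i,t)$ with $kB\le t\le(k+1)B$, joining $(j,t)$ to $(i,t+1)$ when $t\in I_k$ and $D_{ij}[t]>0$. The diagonal entries link all copies of one agent, so Assumption 3 makes this graph connected. Any two vertices are thus joined by a simple path with fewer than $m(B+1)\le2mB$ edges. Each edge corresponds to its own term of $\sum_{t\in I_k}Q_t$, with weight at least $\xi/m$. The triangle and Cauchy–Schwarz inequalities along the path give

$$
R_k^2\le 2mB\cdot\frac m\xi\sum_{t\in I_k}Q_t=K\sum_{t\in I_k}Q_t. \tag{9}
$$

*The error is linear in $R_k$.* Let $t\in I_k$. We have $L_j(x_j[t],\lambda_j[t])=\phi_j(\lambda_j[t])$, and both $\lambda_i[t+1]$ and $y_k$ lie within $R_k$ of $\lambda_j[t]$. As $L_j(x_j[t],\cdot)$ and $\phi_j$ are $G_j$-Lipschitz,

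$$
\begin{aligned}
g_j[t]^\top(\lambda_i[t+1]-\lambda)&=L_j(x_j[t],\lambda_i[t+1])-L_j(x_j[t],\lambda)\\
&\le\phi_j(y_k)+2G_jR_k-L_j(x_j[t],\lambda).
\end{aligned}\tag{10}
$$

Insert (10) into (8), use $\sum_iD_{ij}[t]=1$, sum over $t\in I_k$, and apply (9). The result is

$$
V_{(k+1)B}(\lambda)+\frac{R_k^2}{K}+2\sum_{t\in I_k}\beta[t]\big(L(x[t],\lambda)-\phi(y_k)\big)\le V_{kB}(\lambda)+4Ga_kR_k .
$$

Now $4Ga_kR_k\le R_k^2/(2K)+8KG^2a_k^2$, and $a_k^2\le B\sum_{t\in I_k}\beta^2[t]$. This proves (5).

*Summation.* Inequality (6) involves nothing after time $T$, so we may assume $\beta[t]=0$ for $t>T$. Choose $N$ with $NB>T$ and add (5) over $k<N$. By $\phi\le F^*$ and the convexity of $L(\cdot,\lambda)$,

$$
V_{NB}(\lambda)+2S[T]\big(L(\widehat x[T],\lambda)-F^*\big)\le V_0(\lambda)+\Gamma G^2\sum_{t=1}^T\beta^2[t].
$$

Here $V_0(\lambda)=m\|\bar\mu[0]-\lambda\|^2+\sigma^2$. Also $\sum_i\nu_i[NB]\lambda_i[NB]=m\bar\mu[NB-1]=m\bar\mu[T]$, so Jensen's inequality gives $V_{NB}(\lambda)\ge m\|\bar\mu[T]-\lambda\|^2$. This proves (6). ∎

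**Proof of Theorem 1.** (i) For $\lambda^*\in\Lambda^*$, let $E_k(\lambda^*)=V_{kB}(\lambda^*)+\sum_{l\ge k}\varepsilon_l$, which is finite by (4). By (5) and (2),

$$
E_{k+1}(\lambda^*)+\frac{R_k^2}{2K}+2a_k\big(F^*-\phi(y_k)\big)\le E_k(\lambda^*),
$$

and all terms are nonnegative. Hence $E_k(\lambda^*)$ is non-increasing for every $\lambda^*\in\Lambda^*$, $R_k\to0$, and $\sum_ka_k(F^*-\phi(y_k))<\infty$. The sequence $y_k$ is bounded, because $\xi\|y_k-\lambda^*\|^2\le E_k(\lambda^*)$.

Since $\sum_ka_k=\infty$, there is a subsequence along which $\phi(y_k)\to F^*$ and $y_k$ converges to some $\lambda^\circ$. By continuity, $\lambda^\circ\in\Lambda^*$. Along this subsequence,

$$
V_{kB}(\lambda^\circ)\le m(\|y_k-\lambda^\circ\|+R_k)^2\to0 .
$$

The monotone sequence $E_k(\lambda^\circ)$ therefore tends to zero, so the whole sequence $y_k$ tends to $\lambda^\circ$. As $\|\lambda_i[t]-y_k\|\le R_k$ for $t\in I_k$, every $\lambda_i[t]$ tends to $\lambda^\circ$.

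(ii) Convexity of $X$ gives $\widehat x[t]\in X$. By (2) and (6) with $\lambda=\lambda^*$, the sequence $\bar\mu[t]$ is bounded. Since $S[t]\to\infty$, (3) gives $r[t]\to0$.

(iii) Taking $\lambda=0$ in (6) gives $\limsup_tF(\widehat x[t])\le F^*$. By (ii) and the continuity of $F$, every cluster point of $\widehat x[t]$ belongs to $X^*$. Since $X$ is compact, $\operatorname{dist}(\widehat x[t],X^*)\to0$. ∎

Inequality (6) already yields the rates with $\sigma^2$ in place of the minimum in $H[t]$. The following supplement serves only to match the linear dependence on the initial disagreement in [1].

**Lemma 3.** *If $0\le\beta[t]\le c$ for all $t$, then (6) also holds with $c\sqrt m\,\Gamma G\sigma$ in place of $\sigma^2$.*

**Proof.** Again assume $\beta[t]=0$ for $t>T$, and keep the vectors $g_j[t]$ produced by the algorithm. Write $\lambda_i[t]=z_i[t]+e_i[t]$, where $e$ solves (7) with zero right side and $e_i[0]=\mu_i[0]-\bar\mu[0]$. By linearity, $z$ solves (7) with $z_i[0]=\bar\mu[0]$. Relations (8) and (9) did not use the minimization step, so they apply to $z$ and, with zero right side in (8), to $e$.

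Let $\rho_k$ be defined for $e$ as $R_k$ was for the prices, and let $U_k=(\sum_i\nu_i[kB]\|e_i[kB]\|^2)^{1/2}$. Since $\sum_i\nu_i[t]e_i[t]=0$ for all $t$, we have $\|e_i[t]\|\le\rho_k$ for $kB\le t\le(k+1)B$. Thus (8) and (9) give $U_{k+1}\le U_k\le\sqrt m\,\rho_k$ and

$$
\rho_k^2\le K(U_k^2-U_{k+1}^2)\le2K\sqrt m\,\rho_k\,(U_k-U_{k+1}).
$$

Dividing by $\rho_k$ when it is nonzero and summing, we get $\sum_k\rho_k\le2K\sqrt m\,U_0=2K\sqrt m\,\sigma$.

Now define $V_t$, $y_k$ and $R_k$ from $z$. For $t\in I_k$, both $z_i[t+1]$ and $y_k$ lie within $R_k+\rho_k$ of $\lambda_j[t]$. So (10) holds with $z_i[t+1]$ in place of $\lambda_i[t+1]$ and $R_k+\rho_k$ in place of $R_k$. This adds $4Ga_k\rho_k\le4GBc\rho_k$ to the right side of (5), and these additions total at most $c\sqrt m\,\Gamma G\sigma$. The summation step applies as before, since $\sum_i\nu_i[t]z_i[t]=\sum_i\nu_i[t]\lambda_i[t]$, and now $V_0(\lambda)=m\|\bar\mu[0]-\lambda\|^2$. ∎

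**Proof of Theorem 2.** For $\beta[t]=c/\sqrt t$, we have $S[t]\ge c\sqrt t$ and $\sum_{\tau=1}^t\beta^2[\tau]\le c^2(1+\ln t)$. Lemmas 2 and 3 give

$$
m\|\bar\mu[t]-\lambda\|^2+2S[t]\big(L(\widehat x[t],\lambda)-F^*\big)\le m\|\bar\mu[0]-\lambda\|^2+H[t]. \tag{11}
$$

Take $\lambda=0$, drop the first term, and divide by $2S[t]$. ∎

**Proof of Theorem 3.** By (3), and then by (11) with $\lambda=\lambda^*$ and (2),

$$
S[t]^2\|r[t]\|^2\le2m^2\big(\|\bar\mu[t]-\lambda^*\|^2+\|\bar\mu[0]-\lambda^*\|^2\big)\le4m^2\|\bar\mu[0]-\lambda^*\|^2+2mH[t].
$$

Divide by $S[t]^2\ge c^2t$. ∎

## 5. Examples

These examples justify the corrections in Remarks 1 and 2. Both use a fixed number $m\ge2$ of identical agents on the complete graph, with a common initial value $\mu[0]$, and both satisfy Assumptions 1–3. Every local minimizer that we use is unique. Hence $\nu_i[t]=1$ and all agents follow the same iteration, which we write without the index $i$:

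$$
\lambda[1]=\mu[0],\qquad\lambda[t+1]=\lambda[t]+\beta[t](Ax[t]-b).
$$

**Example 1** (the primal averages need not converge). Let the local set be the tetrahedron in $\mathbb R^3$ with vertices $(s_1,s_2,s_1s_2)$, where $s_1,s_2\in\{-1,1\}$. The origin is an interior point. With superscripts denoting coordinates, take $f=0$, $Ax=(x^1,x^2)$ and $b=0$. If neither coordinate of $\lambda[t]$ vanishes, the minimizer is a unique vertex, and

$$
\lambda[t+1]=\lambda[t]-\beta[t]\operatorname{sign}\lambda[t],\qquad x^3[t]=\operatorname{sign}(\lambda^1[t]\lambda^2[t]).
$$

Divide time into stages $k=0,1,\dots$, where stage $k$ consists of $2\cdot3^k$ steps of size $5\cdot2^{-k}$. These stepsizes are non-increasing and square summable, and their sum diverges. Start at $\mu[0]=(4,8)$. With steps of size 5, the orbit is

$$
(4,8)\to(-1,3)\to(4,-2)\to(-1,3)\to\cdots .
$$

After any positive even number of steps it is at $(4,-2)=\tfrac12J(4,8)$, where $J(u,v)=(v,-u)$.

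The iteration commutes with $J$, and $J$ reverses the sign of $\lambda^1\lambda^2$. By scaling and induction, stage $k$ starts at $2^{-k}J^k(4,8)$, and $x^3[t]=(-1)^{k+1}$ at each of its steps except the first. The stepsizes of stage $k$ sum to $10(3/2)^k$. At the end of stage $k$, therefore,

$$
\widehat x^{\,3}=\frac{-\sum_{l=0}^k(-3/2)^l+O(1)}{\sum_{l=0}^k(3/2)^l}=\frac{(-1)^{k+1}}5+o(1).
$$

So $\widehat x[t]$ has no limit.

**Example 2** (the initial terms in the rates). Fix $T\ge2$ and let $\theta=3\sqrt T$. Take the local set $[-1,1]$, $f(x)=-\theta x$, $A=1$, $b=0$ and $\beta[t]=1/\sqrt t$. Then $F^*=0$ and $G=m$. We have $x[t]=\operatorname{sign}(\theta-\lambda[t])$ whenever $\lambda[t]\ne\theta$, and $|\lambda[t]-\mu[0]|\le2\sqrt T<\theta$ for $t\le T$.

If $\mu[0]=2\theta$, every agent has $\widehat x[T]=-1$, so the objective error is $3m\sqrt T$. The bound printed in [1, Theorem 2] stays bounded as $T$ grows.

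If $\mu[0]=0$, every agent has $\widehat x[T]=1$, so $\|r[T]\|^2=m^2$. The bound printed in [1, Theorem 3] is $O(\ln T/T)$. Its derivation uses $F(\widehat x[t])\ge F^*$, which can fail at infeasible points.

Both printed bounds thus fail for large $T$.

## 6. Conclusions

Convergence of the dual subgradient push-sum method follows from the identity (8), a path estimate and the completion of a square. Agreement among the agents and optimality come out of the same inequality, so no mixing rate has to be established beforehand. That inequality also gives explicit rates for the objective and the constraint violation, in which the network enters only through $m$, $B$ and the smallest push-sum weight.
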